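\documentclass[a4paper,10pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\ee}{\mathrm e}
\newcommand{\La}{\Lambda}
\newcommand{\negl}{\mathrm{negl}}
\newcommand{\tb}{t_{\mathrm{bad}}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title[Reinforcement learning in large signaling games]{Reinforcement learning in large signaling games:\\ sharp efficiency and learning time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Signaling game, Emergent communication, Multi-agent reinforcement learning, Urn model, Greedy matching}

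\begin{abstract}
We study Roth--Erev reinforcement learning in the Lewis signaling game with $n$ states, $n$ signals and $n$ acts. For $n=2$, the players are known to learn a perfect language. For larger $n$, they can be trapped forever in a language that succeeds with probability as low as $2/n$, and the quality of the typical outcome has remained open. We determine it as $n\to\infty$. With unit initial weights, the limiting failure probability is $(2/\pi^2+o(1))(\log n)^3/n$ with high probability, and this level is reached within $O(n^3)$ rounds. We also find the learning curve: the success probability rises from $0$ to $1$ after $(\pi^2/4+o(1))\,n^3/\log n$ rounds, along a logistic profile of width $n^3/(\log n)^2$. The language is built as a greedy matching between states and signals. Its defects come from near ties in the greedy order, which we count through a change of measure and show to be permanent.
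\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}

Whether agents can develop a shared language from rewards alone is a basic question in multi-agent learning. Its standard model is the signaling game of Lewis~\cite{Lewis}, which also underlies much of the experimental work on emergent communication~\cite{LB}. A sender observes a state and emits a signal, a receiver guesses the state from the signal, and both are rewarded for a correct guess. The classical learning rule for this game is that of Roth and Erev~\cite{RE,Skyrms}: an action is played with probability proportional to the reward it has earned so far.

With two states and two signals, Argiento, Pemantle, Skyrms and Volkov~\cite{APSV} proved that this rule leads to perfect communication almost surely. Larger games behave differently. In Barrett's simulations with $n=3$, $4$ and $8$ states, roughly $10\%$, $22\%$ and $59\%$ of the runs end in an imperfect language~\cite{Barrett,BZ}. Hu, Skyrms and Tarr\`es~\cite{HST} proved that the success probability converges, and that every partition of the states and signals into stars is the limiting language with positive probability. The limit can therefore be as small as $2/n$. They ask how close to optimal the limiting system is~\cite[Section 1.4]{HST}, but their results do not indicate which outcomes are likely.

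This leaves three questions. (1) In a large game, is the typical language close to perfect, or does it lose a constant fraction of the payoff? (2) What is the size of the loss? (3) How many rounds does learning take? We answer all three, with sharp constants.

\subsection{Setting}

We identify states and signals with the two sides of the complete bipartite graph $K_{n,n}$, and acts with states. Fix $a>0$. Each edge $e$ has a weight $V_e$, initially equal to $a$, and each vertex $v$ has weight $S_v=\sum_{e\ni v}V_e$. The usual choice is $a=1$. In each round, a state $i$ is drawn uniformly, the sender emits signal $j$ with probability $V_{ij}/S_i$, and the receiver guesses $i'$ with probability $V_{i'j}/S_j$. If $i'=i$, then $V_{ij}$ increases by one. The players keep separate tables, but the two tables always agree.

For an edge $e=uv$ and a vertex $v$, set
\[
q_e=\frac{V_e^2}{S_uS_v},\qquad h_v=\sum_{e\ni v}q_e\le1,\qquad H=\sum_eq_e .
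\]

\begin{defn}[Success probability]
Let $U_k$ be the value of $H/n$ after $k$ rounds. It is the conditional probability that round $k+1$ succeeds.
\end{defn}

By~\cite[Theorem 2.1]{HST}, $(U_k)$ is a bounded submartingale, so it has an almost sure limit $U_\infty$. The computation is recalled in Appendix~\ref{app}.

\subsection{Main results}

Throughout, $a$ is fixed and $n\to\infty$. Our first result answers questions (1) and (2).

\begin{thm}[Efficiency]\label{thm:loss}
In probability,
\[
\sup_{2a^2n^3\le k\le\infty}\ \left|\frac{n\,(1-U_k)}{(\log n)^3}-\frac{2}{\pi^2a}\right|\longrightarrow0 .
\]
\end{thm}

The players thus lose the equivalent of $(2/(\pi^2a)+o(1))(\log n)^3$ states out of $n$. The learning rule is asymptotically efficient, and playing beyond $O(n^3)$ rounds does not change the loss to leading order.

To describe the learning time, let $E_0,E_1,\dots$ be independent standard exponential variables, and let $F$ be the distribution function of $\sum_{k\ge0}E_k/(a+k)^2$. Define $t_*$, $\lambda$ and $t(x)$ by
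\[
F(t_*)=\frac1n,\qquad \lambda=\frac{4(\log n)^2}{\pi^2},\qquad t(x)=t_*+at_*^2+\frac x\lambda .
\]

\begin{thm}[Learning curve]\label{thm:curve}
We have $t_*\sim\pi^2/(4\log n)$, and for every $x\in\mathbb R$,
\[
U_{\lfloor a^2n^3t(x)\rfloor}\longrightarrow\frac{\ee^x}{1+\ee^x}\qquad\text{in probability.}
\]
\end{thm}

\begin{rmk}
The initial weight acts as an inverse learning rate: the loss is proportional to $1/a$ and the learning time to $a^2$. Both theorems are asymptotic, and they concern equally likely states with as many signals as states.
\end{rmk}

\subsection{Related works}

The rigorous analyses of this model~\cite{APSV,HST}, and their extension to networks by Kious and Tarr\`es~\cite{KT}, use stochastic approximation in a game of fixed size. That method identifies the possible limits. The choice among them is made during an early, noisy phase, which is the subject of the present paper. A separate literature improves communication by changing the learning rule, for instance through forgetting~\cite{BZ}. We keep the rule unchanged.

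Our proof uses the sequential elimination scheme of Ben Arous, Gerbelot and Piccolo~\cite{BGP}. They showed for multi-spiked tensor PCA that superlinear growth makes the entries of a correlation matrix macroscopic one at a time, in a greedy order, each entry suppressing its row and column. Their matrix has fixed size, so competing entries are well separated with high probability. Here the matrix grows, separation fails, and the failures determine the answer.

The embedding of urns into birth processes is classical; see Rubin's construction in~\cite{Davis} and the time changes of~\cite[Chapter 6]{EK}. The control of greedy matchings through paths with decreasing labels is due to Nguyen and Onak~\cite{NO}.

\subsection{Overview}

Section~\ref{sec:outline} outlines the argument. Section~\ref{sec:cont} restates the results in continuous time, and Section~\ref{sec:comp} proves the comparison lemmas. Section~\ref{sec:elim} controls the elimination process. The learning curve is derived in Section~\ref{sec:curve} and the loss in Section~\ref{sec:loss}. Appendix~\ref{app} contains the estimates on birth processes.

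\section{Outline of proofs}\label{sec:outline}

This section is heuristic. Let $N=an$, and let one unit of time consist of $nN^2$ rounds.

\subsection{Greedy matching}

While both endpoints of $e$ have weight close to $N$, the weight $V_e$ jumps at rate close to $V_e^2$. Left alone, it would explode at a time with distribution function $F$. When $V_e$ exceeds $N$, it dominates both endpoints and almost stops every adjacent edge. Edges are therefore selected greedily, in the order of their explosion times. At time $t(x)$, the unmatched fraction of vertices is about $1/(1+\ee^x)$, and each available edge explodes at rate about $\lambda\ee^x/n$.

\subsection{Near ties}

Suppose that two edges $ub$ and $u'b$ would explode $\Delta/N$ apart. They then share $b$ as in a P\'olya urn, with a limiting ratio of about $\ee^{-\Delta}$. In unit time the winner reaches a weight of order $N^2$, so the loser exceeds $N$ when $\Delta<\log n$. In that case $u'$ is stopped as well, and two vertices are permanently attached to $b$. If $\Delta>\log n$, then $u'$ finds another partner. The number of signals shared by two states should thus be
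\begin{equation}\label{eq:heur}
\int\frac12\Big(\frac n{1+\ee^x}\Big)^3\Big(\frac{\lambda\ee^x}n\Big)^2\,\frac{2\log n}N\,\frac{dx}\lambda=\frac{\lambda\log n}{2a}=\frac{2(\log n)^3}{\pi^2a}=:d_n .
\end{equation}

Two points need care. First, fluctuations of the vertex weights shift the explosion times by much more than $(\log n)/N$, so a coupling with the greedy matching cannot detect these ties. We instead hide two edges from the rest of the system, and show that this barely changes the probability of even rare events. Second, unmatched vertices may repair defects at very late times. We show that there are $o(d_n)$ such vertices, and that each repairs at most three defects.

\section{Main results in continuous time}\label{sec:cont}

Let $(Y_e)$ be independent birth processes that start at $a$ and jump from $y$ to $y+1$ at rate $y^2$. The explosion time $T_e$ of $Y_e$ has distribution function $F$. For $e=uv$, define
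\begin{equation}\label{eq:clock}
\nu_v=\frac N{S_v},\qquad \rho_v(t)=\int_0^t\nu_v,\qquad\tau_e(t)=\int_0^t\nu_u\nu_v,\qquad V_e(t)=Y_e(\tau_e(t)).
\end{equation}
Then $V_e$ jumps at rate $N^2q_e$, so this is the learning process with rounds played at Poisson rate $nN^2=a^2n^3$. The \emph{speed} $\nu_v\le1$ is nonincreasing. The total jump rate is bounded, so the \emph{residual clock} $J_e(t)=T_e-\tau_e(t)$ is always positive. We say that $e$ \emph{reaches} $y$ at time $r_e(y)=\inf\{t:V_e(t)\ge y\}$.

\begin{prop}\label{prop:curve}
For every $x$ and every sequence $\eta_n\to0$, we have $H(t(x'))/n\to\ee^x/(1+\ee^x)$ in probability, uniformly over $|x'-x|\le\eta_n$.
\end{prop}

\begin{prop}\label{prop:upper}
For every $\varepsilon>0$, with high probability, $n-H(1)\le(1+\varepsilon)d_n$.
\end{prop}

\begin{prop}\label{prop:lower}
For every $\varepsilon>0$, with high probability, $n-H(t)\ge(1-\varepsilon)d_n$ for all $t\ge1$.
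\end{prop}

\begin{proof}[Proof of Theorems~\ref{thm:loss} and~\ref{thm:curve}]
Round $\lfloor a^2n^3t(x)\rfloor$ is played at time $t(x)+O_\PP(n^{-3/2})$. Proposition~\ref{prop:curve} and Lemma~\ref{lem:F} below therefore give Theorem~\ref{thm:curve}.

Round $\lceil2a^2n^3\rceil$ is played after time $1$ with high probability, so Proposition~\ref{prop:lower} gives the lower bound in Theorem~\ref{thm:loss}. For the upper bound, note that $D=n-H$ is a bounded nonnegative supermartingale. Let $\sigma\le\infty$ be the first time $t\ge1$ with $D(t)\ge(1+\eta)d_n$, and let $G=\{D(1)\le(1+\varepsilon)d_n\}$. Optional stopping gives
\[
\E[D(\sigma)-(1-\varepsilon)d_n;\,G]\le2\varepsilon d_n .
\]
The integrand is always at least $-d_n$, is nonnegative with high probability, and is at least $\eta d_n$ if $\sigma<\infty$. By Proposition~\ref{prop:upper}, $\PP(\sigma<\infty)\le2\varepsilon/\eta+o(1)$. Now let $\varepsilon\to0$.
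\end{proof}

\section{Comparison lemmas}\label{sec:comp}

\textit{Notations.} Constants $c,C>0$ may depend on $a$, and $n$ is taken large. A quantity is \emph{negligible}, written $\negl$, if it is $O(n^{-k})$ for every $k$, uniformly in all other choices. We set
\[
\La=\log n,\quad\omega=\sqrt\La,\quad\gamma=\ee^{-\omega/2},\qquad\ell_0=n^{0.01},\quad\ell_1=n^{0.45},\quad\ell_2=n^{0.55},\quad\ell_3=n^{0.9}.
\]
Note that $\ee^\omega=n^{o(1)}$ exceeds every fixed power of $\La$.

\subsection{Preliminary results}

Let $F_y$ and $\varphi_y$ be the distribution function and density of the time that $Y_e$ needs to reach $y$. Define $t_0$ by $F(t_0)=n^{-1/2}$, and put $\bar F(t)=F(\max(t,t_*/2))$. The next two lemmas are proved in Appendix~\ref{app}.

\begin{lem}\label{lem:F}
We have $t_*\sim\pi^2/(4\La)$, $t_0\sim2t_*$ and $F(t_*/2)=n^{-2+o(1)}$. Moreover, uniformly in $y\ge\ell_0$:
\begin{enumerate}
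\item[(a)] $(\log F)'(t)\sim\pi^2/(4t^2)$ as $t\downarrow0$, and $(\log F)'(t)\le C/t^2$ on $(0,3]$. In particular, $\bar F(t+O(\La^{-2}))=O(\bar F(t))$.
\item[(b)] $\varphi_y(s)\le C\La^2\bar F(t)(1-F_y(s))$ whenever $s\le t+3\La^{-2}$ or $t\ge1$.
\item[(c)] $nF(t_*+x/\lambda)\to\ee^x$ and $n\varphi_y(t_*+x/\lambda)/\lambda\to\ee^x$, locally uniformly in $x$.
\end{enumerate}
\end{lem}

\begin{lem}\label{lem:typical}
The event $\Omega_0$ on which the following hold for all $e$ and $v$ has probability $1-o(1)$. Property \textup{(A1)} fails with negligible probability.
\begin{enumerate}
\item[(A1)] If $s\le s'<T_e$ and $Y_e(s)\ge\ell_0$, then
\[
\Big|T_e-s-\frac1{Y_e(s)}\Big|\le Y_e(s)^{-1.4},\qquad\Big|\int_s^{s'}Y_e-\log\frac{Y_e(s')}{Y_e(s)}\Big|\le\ell_0^{-0.3}.
\]
\item[(A2)] For $s\le t_0$, we have $\sum_{e\ni v}Y_e(s)\wedge\ell_1\le N(1+as+C\La^{-2})$, and at least $N(as-C\La^{-2})$ edges at $v$ have $Y_e(s)>a$.
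\item[(A3)] $S_v(t)\le2N^2(t\vee1)$ for all $t$. In any subinterval of $[0,1]$ of length $\delta\ge1/n$, the edges at $v$ make at most $n^{1.03}\delta$ jumps from weights below $\ell_0$.
\item[(A4)] For every $s>0$, if all edges between some $k$ states and some $k$ signals have $T_e>s$, then $k\le C\log(2+nF(s))/F(s)$.
\end{enumerate}
\end{lem}

For $e=vw$, we have $N\,d\rho_w=S_v\,d\tau_e$. Hence on $\Omega_0$, if $s\le t$ and $V_e(s)\ge\ell_0$,
\begin{equation}\label{eq:key}
N\big(\rho_w(t)-\rho_w(s)\big)=\int_s^t(S_v-V_e)\,d\tau_e+\log\frac{V_e(t)}{V_e(s)}+o(1),\qquad J_e(s)=\frac{1+o(1)}{V_e(s)} .
\end{equation}
This identity expresses how a heavy edge stops the clocks of the edges adjacent to it.

\subsection{Hiding edges}

Let $\mathcal H$ consist of one edge or of two adjacent edges, called \emph{hidden}, and let $W$ be their set of endpoints. Put
\[
\tilde S_v=S_v-\sum_{e\in\mathcal H,\,e\ni v}(V_e-a),
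\]
and define $\tilde\tau$ as in~\eqref{eq:clock} with $\tilde S$ in place of $S$. Let $\Q$ be the law of the process run with the clocks $\tilde\tau$. We call the edges outside $\mathcal H$ the \emph{environment}. Under $\Q$, the environment is independent of $(Y_e)_{e\in\mathcal H}$.

Let $\mathcal F_t$ be generated by all weights up to time $t$, together with the whole paths $Y_f$ of the edges $f$ that have no endpoint in $W$. Define the \emph{cost}
\[
\Gamma(t)=\sum_{v\in W}\ \sum_{s\le t:\ S_v\text{ jumps at }s}\Big(1-\frac{\tilde S_v(s-)}{S_v(s-)}\Big)^2 .
\]

\begin{lem}\label{lem:hide}
Let $\sigma\le\min_{e\in\mathcal H}r_e(\ell_2)$ be a stopping time. Let $\Psi\in[0,1]$ be $\mathcal F_\sigma$-measurable and vanish outside $\{\sigma<\infty,\ \Gamma(\sigma)\le n^{-0.08}\}$. Then $\E\Psi=(1+o(1))\E_\Q\Psi+\negl$.
\end{lem}

\begin{proof}
Only edges that meet $W$ have different rates under the two laws. Before $\sigma$, the rate of such an edge $f$ under $\PP$ is $1-\xi_f$ times its rate under $\Q$, where
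\[
0\le\xi_f\le\sum_{v\in f}(1-\tilde S_v/S_v)\le Cn^{-0.45}.
\]
Let $M$ be the $\Q$-compensated sum of the values $\xi_f$ over the jumps up to $\sigma$. Their squares sum to at most $2\Gamma(\sigma)$. By the likelihood formula for point processes~\cite[Chapter VI]{Bremaud}, the density of $\PP$ with respect to $\Q$ on $\mathcal F_\sigma\cap\{\sigma<\infty\}$ is the product of the factors $1-\xi_f$ times the exponential of the compensator. It therefore equals $\exp(-M+O(\Gamma(\sigma)))$.

Take $p=n^{0.04}$. The stochastic exponentials of $\pm pM$ are nonnegative $\Q$-supermartingales, and are at least $\exp(\pm pM-2p^2\Gamma(\sigma))$. Thus $\E_\Q[\ee^{p|M|};\Psi>0]\le2\ee^2$. The event $\{|M|>n^{-0.02},\Psi>0\}$ is then negligible under both laws, and on the rest of $\{\Psi>0\}$ the density is $1+o(1)$.
\end{proof}

Since $S_v$ starts at $N$ and increases by unit steps, the cost accumulated until a hidden edge reaches $\ell_1$ is at most
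\begin{equation}\label{eq:cost}
C\ell_1^2\sum_{k\ge0}(N+k)^{-2}\le Cn^{-0.1},
\end{equation}
however long this takes. Let $\mathcal G^y$ be the filtration generated by the processes $V_f\mathbf 1\{V_f\ge y\}$.

\begin{lem}[One edge]\label{lem:one}
Let $y\in\{\ell_0,\ell_1\}$ and $\delta\le\La^{-2}$. Let $\sigma$ be a $\mathcal G^y$-stopping time, and let $G\subset\{\sigma<\infty\}$ and $\theta\in[0,\infty]$ be $\mathcal G^y_\sigma$-measurable. Then, with $r=r_e(y)$,
\[
\PP\big(G,\ \sigma<r<\infty,\ \tau_e(\sigma)\le\theta,\ \tau_e(r)-\tau_e(\sigma)\le\delta\big)\le C\La^2\delta\,\E[\bar F(\theta);G]+\negl .
\]
\end{lem}

\begin{proof}
Hide $e$ and pass to $\Q$ at time $r$, using Lemma~\ref{lem:hide} and~\eqref{eq:cost}. Before $r$, we have $d\tau_e\le d\tilde\tau_e\le(1+3y/N)\,d\tau_e$. On $\{\sigma<r\}$, the objects $\sigma,G,\theta$ agree with the functionals $\tilde\sigma,\tilde G,\tilde\theta$ of the environment obtained by setting $V_e\equiv a$.

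Condition on the environment, and put $s=\tilde\tau_e(\tilde\sigma)$. The event requires that $\tilde G$ holds, that $s\le(1+3y/N)\tilde\theta$, and that $Y_e$ reaches $y$ in $(s,s+2\delta]$. By Lemma~\ref{lem:F}(b), its probability is at most $C\La^2\delta\bar F(\tilde\theta)\mathbf 1_{\tilde G}\,(1-F_y(s))$. The last factor is the conditional probability of $\{\tilde\sigma<r\}$. We obtain the bound $C\La^2\delta\,\E_\Q[\bar F(\theta);G,\sigma<r]$, and return to $\PP$ by Lemma~\ref{lem:hide} at time $\sigma\wedge r$.
\end{proof}

\subsection{Ties between adjacent edges}

Consider two edges $e=ub$ and $e'=u'b$, with \emph{center} $b$. Let $\sigma^-$ and $\sigma$ be the first times at which one of them reaches $\ell_1$ and $\ell_2$, respectively. Write $B_u=S_u-V_e$ and $B_{u'}=S_{u'}-V_{e'}$.

\begin{defn}[Tie]\label{def:tie}
The edges $e,e'$ form a \emph{tie of width $X$}, at time $\sigma$, if:
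\begin{enumerate}
\item[(i)] $\sigma\le1$ and $S_u(\sigma),S_{u'}(\sigma)\le n^{1.01}$;
\item[(ii)] each of $S_u,S_{u'},S_b$ increases by at most $n^{0.8}$ on $[\sigma^-,\sigma]$;
\item[(iii)] $|B_uJ_e-B_{u'}J_{e'}|\le X$ at time $\sigma$.
\end{enumerate}
\end{defn}

Hide $e$ and $e'$. A \emph{test process} is an $\mathcal F_t$-adapted measurable functional $\Phi(t)\in[0,n^3]$ of the environment that vanishes for $t>1$.

\begin{lem}[Two edges]\label{lem:two}
Let $X\le n^{0.11}$ and let $\Phi$ be a test process. Let $\varphi_\pm$ be deterministic functions such that, whenever $\Phi(t)>0$, we have $\varphi_-(t)\le\varphi_{\ell_2}\le\varphi_+(t)$ within distance $n^{-1/2}$ of $\tilde\tau_e(t)$ and of $\tilde\tau_{e'}(t)$. Then
\[
\E[\Phi(\sigma);\textup{tie of width }X]\le(1+o(1))\frac{2X}N\int_0^1\frac{\varphi_+(t)^2}{(1-F_{\ell_1}(t))^2}\,\E[\Phi(t);t<\sigma^-]\,dt+\negl .
\]
Let $\varepsilon\le1$. Suppose also that $\Phi(t)>0$ implies $\tilde S_v(t)\le(1+\varepsilon)N$ and $\tilde S_v(t)-\tilde S_v(t-n^{-0.44})\le n^{0.7}$ for $v=u,u',b$. Then the left side is at least
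\[
\frac{1-o(1)}{(1+\varepsilon)^3}\,\frac{2X}N\int_0^1\varphi_-(t)^2\,\E[\Phi(t);t<\sigma^-]\,dt-\negl .
\]
\end{lem}

\begin{proof}
Under (ii), the cost is at most $Cn^{-0.1}+Cn^{0.8}\ell_2^2/N^2\le Cn^{-0.1}$. Given $\mathcal F_\sigma$, the two residual clocks are independent explosion times started from the current weights. This holds under $\PP$, and also under $\Q$, where they are defined using $\tilde\tau$. Applying Lemma~\ref{lem:hide} to the conditional expectation, divided by $n^3$, we may work under $\Q$.

Condition on the environment and on the times $R,R'$ that $Y_e,Y_{e'}$ spend at levels at least $\ell_2$. These times are independent of the hitting times of $\ell_2$, and are at most $2/\ell_2$ outside a negligible event. Suppose that $e$ reaches $\ell_2$ first, at time $t$, and that $e'$ then needs a further clock time $z>0$. The density of $(t,z)$ is
\[
\varphi_{\ell_2}(\tilde\tau_e(t))\,\varphi_{\ell_2}(\tilde\tau_{e'}(t)+z)\,\frac{d\tilde\tau_e}{dt}(t).
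\]
Condition (iii) reads $|B_{u'}z-\zeta|\le X$, where $\zeta=B_uR-B_{u'}R'$. If $e'$ is first, it reads $|B_uz+\zeta|\le X$. For fixed $t$, these two sets of positive $z$ have total length between $2X/\max(B_u,B_{u'})$ and $2X/\min(B_u,B_{u'})$. Under (i), they lie in $(0,n^{-1/2})$.

Since $B_u,B_{u'}\ge N-a$ and speeds are at most one, we get the upper bound $\frac{2X}{N-a}\int\varphi_+^2\,\E_\Q\Phi(t)\,dt$. Under the extra hypothesis, both clocks run at rate at least $(1+\varepsilon)^{-2}$ up to $t$. Then (A1) gives $\sigma-\sigma^-\le n^{-0.44}$, so (i) and (ii) hold. This gives the corresponding lower bound. Finally,
\[
(1-F_{\ell_1}(t))^2\,\E_\Q\Phi(t)\le\E_\Q[\Phi(t);t<\sigma^-]\le\E_\Q\Phi(t),
\]
and the middle term transfers to $\PP$ by Lemma~\ref{lem:hide} and~\eqref{eq:cost}.
\end{proof}

\section{Control of the elimination process}\label{sec:elim}

The following bookkeeping on $[0,1]$ does not alter the dynamics.

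\begin{defn}[Elimination]\label{def:elim}
Initially all vertices are \emph{active}. An edge is \emph{live} if both endpoints are active. A live edge $e$ \emph{fires} when it reaches $N$. Its \emph{rivals} are the adjacent live edges of weight at least $\ell_3$ at that time, say $m$.
\begin{enumerate}
\item[1.] If there is no rival, the endpoints of $e$ are \emph{closed} and form a \emph{pair}.
\item[2.] Otherwise, let $e'$ be the rival that reached $\ell_3$ first, and write $e=ub$, $e'=u'b$. We call this a \emph{conflict}, with \emph{losing edge} $e'$ and \emph{gap} $\Delta=N/V_{e'}(m)>1$. If $\Delta\le\La-\omega$, all three vertices are closed and form a \emph{fork}. If $\Delta>\La-\omega$, then $u,b$ are closed and form a pair, while $u'$ stays active and is \emph{marked}.
\end{enumerate}
A conflict is \emph{proper} if, just before $m$, none of its vertices is marked and all other live edges at these vertices have weight below $\ell_1$.
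\end{defn}

This procedure does not depend on weights below $\ell_3$. It is thus adapted to $\mathcal G^{\ell_0}$ and $\mathcal G^{\ell_1}$, and it may be used in test processes. Let $\tb$ be the first time in $[0,1]$ at which one of the following occurs, and $\tb=\infty$ if none does.
\begin{enumerate}
\item[(B1)] Some vertex has more than $\La^{15}$ edges of weight at least $\ell_0$.
\item[(B2)] An edge with an endpoint in an existing fork reaches $\ell_1$.
\item[(B3)] Four edges forming a tree have reached $\ell_1$ within an interval of length $2n^{-0.2}$, all five vertices being active at the first of these times, and the four times split into two groups of two, each of diameter at most $n^{-0.44}$.
\item[(B4)] There is an improper conflict, or more than $n^{0.12}$ conflicts, or more than $\La^6$ conflicts of gap at most $\La^3$.
\end{enumerate}

\begin{prop}\label{prop:good}
With high probability, $\tb=\infty$.
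\end{prop}

We first describe the process before $\tb$, then relate conflicts to ties, and finally prove the proposition.

\subsection{The process before the stopping time}

Call an edge \emph{minor} if its weight is at most $2\ell_3$. Let $K(t)$ be the number of active vertices. For a large constant $C_1$, put
\[
\bar K(t)=C_1n\,\frac{\log(2+nF(t))}{1+nF(t)}+\La^7,\qquad\text{so that}\quad\bar K\le Cn\quad\text{and}\quad\bar K\bar F\le C\La^7 .
\]

\begin{lem}\label{lem:det}
On $\Omega_0$, the following hold for $t\le1$ with $t<\tb$.
\begin{enumerate}
\item[(a)] The minor edges at any vertex have total weight at most $N(1+a(t\wedge t_0)+C\La^{-2})$.
\item[(b)] An edge that is not live is minor, unless it has fired or is a losing edge. A losing edge outside a fork has weight at most $N\ee^{2\omega}$. The bound improves to $N$ if $\Delta\ge\La+\omega$, and to $2N/\La^3$ if $\Delta\ge\La^3$.
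\item[(c)] If $w$ was closed at time $m\le t$, then $\rho_w(t)-\rho_w(m)$ is at most $\ee^{3\omega}/N$ for a pair, and at most $\gamma$ for a fork. In a fork, $S_b\asymp N(1+N(t-m))$, and both edges have weight at least $c\,\ee^\omega\La^{-1}(1+N(t-m))$.
\item[(d)] $K(t)\le\bar K(t)$.
\end{enumerate}
\end{lem}

\begin{proof}
We argue by induction over the jump times. Assume (a) and (b) strictly before $t$. We derive (c) and (d), and then (a) and (b) at $t$. By properness, each vertex meets at most one losing edge.

\emph{Pairs.} Let $e=vw$ fire at time $m$ and form a pair. Then $S_v-V_e\le2N+N\ee^{2\omega}$, so~\eqref{eq:key} and (A3) give $N(\rho_w(t)-\rho_w(m))\le C\ee^{2\omega}+\La+C\le\ee^{3\omega}$. By (A1), edges at $w$ that were below $\ell_3$ at time $m$ remain minor. Edges that cease to be live because of a fork, other than its own two, stay below $\ell_1$ by properness and (B2).

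\emph{Conflicts.} Consider a conflict at time $m$, and put $\Xi=N(\rho_b(t)-\rho_b(m))$. All edges at $u$ except $e$ are minor, so~\eqref{eq:key} gives
\begin{equation}\label{eq:Xi}
\Xi=\log(V_e(t)/N)+O(1)\le\La+O(1).
\end{equation}
Put $z=N/V_{e'}(t)$. Applying~\eqref{eq:key} and (A1) to $e'$, with $S_{u'}-V_{e'}\ge N-a$, gives $\Xi\ge\Delta-z+\log(\Delta/z)-o(1)$. Hence $z+\log z\ge\Delta-\La-O(1)$. This yields the three bounds in (b).

In a fork, we also have $S_{u'}-V_{e'}\le N(1+C/\La)$, and therefore
\[
\log(\Delta/z)-o(1)\le\Xi\le\Delta+\log(\Delta/z)+O(1).
\]
Thus $cN\ee^{\Xi-\Delta}/\Delta\le V_{e'}\le CN\ee^\Xi$. With~\eqref{eq:Xi}, this gives $S_b\asymp N\ee^\Xi$. Since $d\Xi/dt=N^2/S_b$, we get $\ee^\Xi\asymp1+N(t-m)$, and the weight bounds in (c) follow. Integrating the three speeds up to time $1$ gives at most $C\La^2\ee^{-\omega}\le\gamma$.

\emph{Active vertices.} By (a), (b) and (B1), an active vertex has $S_v\le N\ee^{3\omega}$. Live clocks thus run at rate $n^{-o(1)}$. If $f$ is live just before a time $m$, and $V_f(s)\ge\ell_0$ for some $s<m$, then (A1) gives
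\begin{equation}\label{eq:fast}
m-s\le n^{o(1)}/V_f(s).
\end{equation}
In particular, for each vertex, all its live edges are minor outside a set of times of measure $n^{-0.8}$. So if $f$ is live and neither endpoint was marked in a conflict of gap at most $\La^3$, then
\begin{equation}\label{eq:taulow}
\tau_f(t)\ge\int_0^t\big(1-2a(s\wedge t_0)-C\La^{-2}\big)\,ds-2n^{-0.8}.
\end{equation}
For $t\ge t_*$ this is at least $t'=t(1-C/\La)$, and $F(t')\ge cF(t)$ by Lemma~\ref{lem:F}(a). Since $T_f>\tau_f(t)$, property (A4) bounds the number of such active vertices on one of the two sides. At most $\La^6$ vertices were excluded. The numbers of active states and signals differ by at most the number of forks, which is at most $\La^6$. This proves (d) for $t\ge t_*$, and (d) is trivial for $t<t_*$.

\emph{Minor edges.} The minor edges at $v$ of weight at least $\ell_1$ contribute at most $2\La^{15}\ell_3$. Any other minor edge $vw$ with $\rho_w(t)\le t_0$ has weight at most $Y_{vw}(t\wedge t_0)\wedge\ell_1$, and these are bounded by (A2). If $\rho_w(t)>t_0$, then $w$ was active at time $t_0-\gamma$, by (c). By (d) there are at most $n^{1/2+o(1)}$ such $w$, and they contribute at most $n^{0.95+o(1)}$. This proves (a), with a constant that depends only on the one in (A2).
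\end{proof}

To apply Lemma~\ref{lem:one}, we need a bound on $\rho_w$ that does not depend on small weights. Define
\[
\hat\rho_w(t)=\int_0^t\frac{N}{N\vee\max_{e\ni w}V_e}\ \ge\ \rho_w(t).
\]
A closed vertex has at most two edges that are not minor, so its integrand is at most $4\nu_w$. Hence $\hat\rho_w(t)\le m_w+4\gamma$, where $m_w$ is the minimum of $t$ and the closing time of $w$. Group the vertices according to the dyadic interval containing $nF(m_w)$, putting all values up to $1$ in one group. By (d), each of the $O(\La)$ groups contributes $O(\La^7)$ to $\sum_w\bar F(m_w)$. Under the hypotheses of Lemma~\ref{lem:det}, we conclude that
\begin{equation}\label{eq:haz}
\sum_w\bar F(\hat\rho_w(t))\le\La^9 .
\end{equation}

\subsection{Conflicts and ties}

Call a tie \emph{isolated} if, at time $\sigma$, its three vertices are active and have no other edge of weight at least $\ell_0$.

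\begin{lem}\label{lem:conflict}
The following hold on $\Omega_0$.
\begin{enumerate}
\item[(a)] A conflict at a time $m\le\tb\wedge1$ is a tie of width $n^{0.11}$. If one of its vertices is marked before $m$, it is already marked at time $\sigma$.
\item[(b)] If this conflict is proper, then $|B_uJ_e-B_{u'}J_{e'}|(\sigma)=\Delta+O(\Delta/\La+\log(2\Delta))$.
\item[(c)] If $\tb=\infty$, an isolated tie of width $\La$ with $\sigma\le1/2$ becomes a conflict within time $C/\ell_2$. The other edges at its vertices are then still below $2\ell_0$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) By (A1) and~\eqref{eq:fast}, we have $1/(2\ell_2)\le m-\sigma\le n^{o(1)}/\ell_2$ and $m-\sigma^-\le n^{-0.44}$. Both edges have weight $\ell_2n^{-o(1)}$ at time $\sigma$.

We bound the growth of the other edges at $v\in\{u,u',b\}$ over a subinterval of $[m-n^{-0.44},m]$ of length $\delta\ge1/n$. Jumps from below $\ell_0$ contribute at most $n^{1.03}\delta$. At most $\La^{15}$ edges are at or above $\ell_0$, and those with $V_f(m)\le2\ell_1$ contribute at most $2\ell_1$ each. An edge that is live just before $m$ satisfies $V_f(t)\le\min(N,n^{o(1)}/(m-t))$ whenever it is above $\ell_0$.

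It remains to treat an edge $f=vw$ with $V_f(m)>2\ell_1$, where $w$ was closed at a time $m'<m$. By properness of the earlier conflicts and (B2), $w$ is not in a fork. So $w$ is in a pair, with fired edge $g$, and Lemma~\ref{lem:det}(c) gives $V_f(m')\ge\ell_1$. By~\eqref{eq:fast}, both $f$ and $g$ reached $\ell_1$ in $[m'-n^{-0.44},m']$. The edges $e,e',f,g$ form a tree, so (B3) forces $m-m'>n^{-0.2}$. This proves the claim about marks.

Since $\nu_w$ is nonincreasing, Lemma~\ref{lem:det}(c) now gives $\nu_w\le n^{-0.8+o(1)}$ on our interval. Put $y=V_f(m)\le n^{1+o(1)}$. The clock of $f$ advances by $o(1/y)$, so by (A1) its weight grows by at most
\begin{equation}\label{eq:creep}
y^2n^{-0.8+o(1)}\delta+4y^{0.6}.
\end{equation}

These bounds give (ii) of Definition~\ref{def:tie}, and (i) holds because the vertices are active. They also give
\[
0\le\eta_u:=\int_\sigma^m\big(B_u(t)-B_u(\sigma)\big)\,d\tau_e\le n^{0.1+o(1)},
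\]
and the same for the analogous quantity $\eta_{u'}$. Apply~\eqref{eq:key} on $[\sigma,m]$, with $w=b$, to both $e$ and $e'$, and subtract. With $B_u,B_{u'}$ evaluated at $\sigma$,
\begin{equation}\label{eq:gap}
\begin{split}
B_{u'}J_{e'}(\sigma)-B_uJ_e(\sigma)={}&B_{u'}J_{e'}(m)-B_uJ_e(m)+\log\frac{V_e(m)}{V_{e'}(m)}+\log\frac{V_{e'}(\sigma)}{V_e(\sigma)}\\
&+\eta_u-\eta_{u'}+o(1).
\end{split}
\end{equation}
As $J_{e'}(m)\le2/\ell_3$, every term on the right has size at most $n^{0.1+o(1)}$. This proves (iii).

(b) In a proper conflict, all other edges at the three vertices are minor, and the live ones are below $\ell_1$. Thus $B_u$ and $B_{u'}$ equal $N(1+O(1/\La))$, and both clocks run at rate at least $c$. It follows that $V_e(\sigma)\asymp V_{e'}(\sigma)\asymp\ell_2$. Using $y\le2\ell_3$ in~\eqref{eq:creep}, we get $\eta_u,\eta_{u'}=o(1)$. Now~\eqref{eq:gap} and (A1) give the claim.

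(c) For a time $1/(3\ell_0)$ after $\sigma$, the other edges stay below $2\ell_0$. The three vertices therefore stay active, with speeds at least $c$, until one of the two edges fires. This happens within time $C/\ell_2$, say to $e$. The width bound gives $V_e(\sigma)\asymp V_{e'}(\sigma)$, and again $\eta_u,\eta_{u'}=o(1)$. Then~\eqref{eq:gap} gives $N/V_{e'}(m)\le2\La$, so $e'$ is the unique rival.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:good}}

We show that each of (B1)--(B4) has probability $o(1)$ of occurring at $\tb\le1$ on $\Omega_0$.

\emph{(B1).} Fix $v$ and a window $[\sigma_0,\sigma_0+\La^{-12}]$. Let $\sigma_i$ be the $i$th time after $\sigma_0$ at which an edge at $v$ reaches $\ell_0$. Let $G_i$ be the event that $\sigma_i$ lies in the window and that~\eqref{eq:haz} holds at $\sigma_i$. These events are decreasing. Apply Lemma~\ref{lem:one} to each edge $vw$, with $\theta=\hat\rho_w(\sigma_i)$, and sum over $w$:
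\[
\PP(G_{i+1})\le C\La^{2-12+9}\,\PP(G_i)+\negl .
\]
Hence $G_{\lceil\La^2\rceil}$ is negligible. A union bound over the vertices and the $\lceil\La^{12}\rceil$ windows concludes.

\emph{(B2).} After a fork forms at time $m$, the clock of an edge $vw$ with $v$ in the fork advances by at most $\gamma$. Apply Lemma~\ref{lem:one} at the formation times of the first $\La^6$ forks, with $\theta=\hat\rho_w(m)$ and with~\eqref{eq:haz} included in $G$. The total probability is at most $C\La^{6+2+9}\gamma+\negl=o(1)$.

\emph{(B3).} Divide $[0,1]$ into intervals of length $n^{-0.2}$. Let $s$ be the left endpoint of the one containing the first of the four times. At time $s$ the five vertices are active and $K(s)\le\bar K(s)$. Of the three gaps between consecutive times, two are at most $n^{-0.44}$ and the third is at most $2n^{-0.2}$. Four successive applications of Lemma~\ref{lem:one}, with $\theta=s+3n^{-0.2}$, bound the probability by
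\[
C\sum_s\bar K(s)^5\big(\La^2\bar F(s)\big)^4n^{-0.4-0.88}+\negl\le n^{-0.08+o(1)} .
\]

\emph{(B4).} For two adjacent edges, let $\Phi_0(t)$ indicate that their three vertices are active and that $K(t)\le\bar K(t)$. By Lemma~\ref{lem:conflict}(a), each conflict up to $\tb$ is a tie of width $n^{0.11}$ with $\Phi_0(\sigma)=1$. Apply Lemma~\ref{lem:two} with $\varphi_+=C\La^2\bar F$. The expected number of ties of width $X$ with $\Phi_0(\sigma)=1$ and $\sigma\in I$ is at most
\begin{equation}\label{eq:count}
\frac{CX\La^4}N\int_I\bar K^3\bar F^2\,dt+\negl\le CX\La^2\int_{nF(I)}\frac{z\log^3(2+z)}{(1+z)^3}\,dz+o(1).
\end{equation}
Here we put $z=nF(t)$ on $[t_*/2,t_0]$, where $dt\le C\La^{-2}dz/z$. The remaining times contribute at most $Xn^{-1/2+o(1)}$. The last integral is finite over $(0,\infty)$. Markov's inequality with $X=n^{0.11}$ handles the number of conflicts. With $X=2\La^3$ and Lemma~\ref{lem:conflict}(b), it handles the number of proper conflicts of gap at most $\La^3$.

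Consider finally an improper conflict. Suppose first that one of its vertices is marked at time $\sigma$. Multiply $\Phi_0$ by the indicator that this is so and that at most $n^{0.12}$ vertices are marked. This replaces $\bar K^3$ in~\eqref{eq:count} by $Cn^{0.12}\bar K^2$, and gives an expected number $n^{-0.77+o(1)}$.

Otherwise, another live edge $f$ at one of the three vertices, say $v$, has $V_f(m)\ge\ell_1$. By (A1) and~\eqref{eq:fast}, $r_f(\ell_1/2)\in[\sigma-n^{-0.44},\sigma]$. Multiply $\Phi_0(t)$ by the indicator that, for one of the three vertices $v$, one of the first $\lceil\La^{15}\rceil$ edges at $v$ other than $e,e'$ to reach $\ell_1/2$ did so in $[t-n^{-0.44},t]$. Such $t$ lie in a set that depends only on $v$ and has measure $n^{-0.44+o(1)}$. Summing over $v$ and over the $O(\bar K^2)$ choices of the other two vertices gives an expected number $n^{0.11-0.44+o(1)}$. \qed

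\section{Proof of the learning curve}\label{sec:curve}

From now on, pathwise statements are made on $\Omega_0\cap\{\tb=\infty\}$.

\begin{lem}\label{lem:window}
Fix $A>0$.
\begin{enumerate}
\item[(a)] Uniformly over $t\le t(A)$ and over edges whose endpoints are active and unmarked at time $t$, we have $\tau_e(t)=t-at^2+o_\PP(\La^{-2})$.
\item[(b)] Uniformly over $|x|\le A$, the numbers of active states and of active signals at time $t(x)$ are $n/(1+\ee^x)+o_\PP(n)$. For fixed $x$, all but $o_\PP(n)$ of them have no edge of weight at least $\ell_0$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) The lower bound is~\eqref{eq:taulow}. For the upper bound, let $t'=(1-\varepsilon)t_*$. An edge that fires by time $t'$ has $T_e\le t'+2/N$. By Lemma~\ref{lem:F} and Markov's inequality, there are at most $n^{1-\varepsilon/2}$ such edges with high probability. If $v$ is active and unmarked at a time $s\le t'$, then~\eqref{eq:taulow} shows that all but $3n^{1-\varepsilon/2}$ of its edges have clock at least $s-C\La^{-2}$. So (A2) gives $S_v(s)\ge N(1+as-C\La^{-2})$. Since weights are nondecreasing,
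\[
\tau_e(t)\le t-at^2+a(t-t')_+^2+O(\La^{-3}).
\]
As $\varepsilon$ is arbitrary, (a) follows.

(b) Form the \emph{greedy matching} by scanning the edges in increasing order of $T_e$, and keeping an edge when both endpoints are unmatched. The variables $-\log(1-F(T_e))$ are independent standard exponentials. On this time scale, the number of unmatched states decreases from $k$ to $k-1$ at rate $k^2$. It therefore reaches $\lfloor\alpha n\rfloor$ at time $(1/\alpha-1+o_\PP(1))/n$. Give $e$ the label $x_e=\lambda(T_e-t_*)$. By Lemma~\ref{lem:F}(c), once the labels below $x$ have been scanned, $n/(1+\ee^x)+o_\PP(n)$ vertices on each side are unmatched.

We compare this matching with Definition~\ref{def:elim}. Let $\mathsf G$ be the graph of edges with $T_e\le t(A+2)$. It is a binomial random bipartite graph with bounded mean degree $d$. Given $\mathsf G$, its labels are i.i.d., and their law has an atomless limit. Edges outside $\mathsf G$ stay below $\ell_0$ until $t(A+1)$. Choose $\eta=\eta_n\to0$ slowly enough that, with high probability, the error in (a) up to time $t(A+1)$, plus $2/\ell_0+\gamma+\La^{-5/2}$, is at most $\eta/\lambda$.

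Let $\mathcal D(v)$ be the smallest set that contains the edges of $\mathsf G$ at $v$ and is closed under passing to an adjacent edge with a smaller label. Each of its edges ends a path from $v$ with decreasing labels, so $\E|\mathcal D(v)|\le\sum_kd^k/k!$. Let $\mathcal D^+(v)$ consist of $\mathcal D(v)$ and the adjacent edges of $\mathsf G$. Fix $x$. Call $v$ \emph{typical} if neither $v$ nor any endpoint of an edge in $\mathcal D^+(v)$ takes part in a conflict, and if $x$ and the labels in $\mathcal D^+(v)$ are pairwise more than $10\eta$ apart. The radius of $\mathcal D^+(v)$ is tight. There are at most $n^{0.12}$ conflicts, and the degrees of $\mathsf G$ are at most $\La$ with high probability. Hence all but $o_\PP(n)$ vertices are typical.

Let $v$ be typical, and put $\kappa(t)=\lambda(t-at^2-t_*)$. Up to time $t(A+1)$, an edge $e\in\mathcal D^+(v)$ can fire only when $|\kappa(t)-x_e|\le\eta$, and it cannot be live when $\kappa(t)>x_e+\eta$. By induction on the labels, an edge of $\mathcal D(v)$ with label at most $A+1/2$ fires if and only if it is in the greedy matching. Since $|\kappa(t(x))-x|\le\eta$, the vertex $v$ is active at $t(x)$ if and only if it is unmatched at label $x$. Monotonicity makes the resulting count uniform in $x$.

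Suppose finally that $v$ is typical and active at $t(x)$, and that $f=vw$ has weight at least $\ell_0$. Then $J_f\le2/\ell_0$. If $w$ is active, this gives $|x_f-x|\le2\eta$. If $w$ was closed by the firing of an edge $g$, Lemma~\ref{lem:det}(c) gives $|x_f-x_g|\le2\eta$. Both contradict typicality.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:curve}]
Fix $\varepsilon>0$ and let $|x'-x|\le\varepsilon/2$. Consider a pair closed by time $t(x-\varepsilon)$. By Lemma~\ref{lem:det}(c) and monotonicity of speeds, both its vertices have weight $n^{2-o(1)}$ at time $t(x')$. All but $n^{1+o(1)}$ of this weight is on the fired edge, so the pair contributes $1-o(1)$ to $H(t(x'))$. Only $O(\La^6)$ closed vertices are outside pairs. Conversely, a state with no edge of weight at least $\ell_0$ at time $t(x+\varepsilon)$ has $h_v\le\ell_0/N$ at time $t(x')$, and every other state has $h_v\le1$. Apply Lemma~\ref{lem:window}(b) and let $\varepsilon\to0$.
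\end{proof}

\section{Proofs of the bounds on the loss}\label{sec:loss}

\subsection{The number of forks}

Let $\mathcal T_A$ be the set of forks that are centered at a signal, are formed by time $t(A+1)$, and have no other edge of weight at least $\ell_1$ at their vertices at time $1$.

\begin{lem}\label{lem:forks}
Let $X_n\sim\La$. The number of conflicts of gap at most $X_n$ centered at signals is $(1+o_\PP(1))d_n$. Moreover, for every $\varepsilon>0$ there is $A$ such that $\PP(|\mathcal T_A|\ge(1-\varepsilon)d_n)\ge1-\varepsilon$ for large $n$. The same holds with states and signals exchanged.
\end{lem}

\begin{proof}
Fix $A$, a small $\varepsilon>0$ and a width $X\sim\La$. For two edges with a common signal, let $\Phi^+(t)$ indicate that:
\begin{itemize}
\item $t=t(x)$ with $|x|\le A$, and the three vertices are active;
\item each side has at most $(1+\varepsilon)n/(1+\ee^x)$ active vertices;
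\item $\tilde\tau_e(t)$ and $\tilde\tau_{e'}(t)$ are within $\varepsilon/\lambda$ of $t_*+x/\lambda$.
\end{itemize}
Let $\Phi^-\le\Phi^+$ require in addition the extra hypothesis of Lemma~\ref{lem:two}, and that no other edge at the three vertices has weight at least $\ell_0$. Let $\mathcal N^\pm$ count the ties of width $X$ with $\Phi^\pm(\sigma)=1$. By Lemma~\ref{lem:F}(c), we may take $\varphi_\pm=\ee^{\pm2\varepsilon}\lambda\ee^x/n$. For $t=t(x)$ with $|x|\le A$, set
\[
p(t)=\frac{2X}N\cdot\frac12\Big(\frac n{1+\ee^x}\Big)^3\Big(\frac{\lambda\ee^x}n\Big)^2,\qquad\mu=\int p\,dt=\frac{X\lambda}a\int_{-A}^A\frac{\ee^{2x}\,dx}{(1+\ee^x)^3},
\]
with $p=0$ elsewhere. The last integral tends to $1/2$ as $A\to\infty$.

Lemma~\ref{lem:two} bounds the expected number of ties counted by $\mathcal N^+$ before time $t$ by $(1+C\varepsilon)\int_0^tp+\negl$. For the lower bound, fix $x$. By Lemma~\ref{lem:window}, Lemma~\ref{lem:det}(a) and (A3), the number of choices of $\{e,e'\}$ with $\Phi^-(t(x))=1$ and $t(x)<\sigma^-$ is $(\frac12+o_\PP(1))(n/(1+\ee^x))^3$. Lemma~\ref{lem:two} and Fatou's lemma then give
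\[
(1-C\varepsilon)\mu\le\E\mathcal N^-\le\E\mathcal N^+\le(1+C\varepsilon)\mu .
\]

We turn to the second moment. Under (A1), both edges of a tie exceed $\ell_0$ at its time $\sigma$, so the ties counted by $\mathcal N^-$ are vertex-disjoint. Given $e,e'$, multiply $\Phi^+(t)$ by the number of ties counted by $\mathcal N^+$ before $t$ that are vertex-disjoint from $e,e'$. This is a test process, because $\mathcal F_0$ contains the paths $Y_f$ of the edges in those ties. Lemma~\ref{lem:two} gives
\[
\E[\mathcal N^-(\mathcal N^--1)]\le2(1+C\varepsilon)\int p(t)\int_0^tp(s)\,ds\,dt+\negl\le(1+C\varepsilon)\mu^2 .
\]
By the inequalities of Chebyshev and Markov, both $\mathcal N^\pm$ are within $2\varepsilon^{1/3}\mu$ of $\mu$ with probability at least $1-C\varepsilon^{1/3}-o(1)$.

By Lemma~\ref{lem:conflict}(b), a conflict of gap at most $X_n$ is a tie of width $X=X_n+\omega$. With high probability, all those with $\sigma\in[t(-A),t(A)]$ are counted by $\mathcal N^+$, by Lemma~\ref{lem:window}. By~\eqref{eq:count}, the others have expected number at most $\varepsilon_A\La^3$, where $\varepsilon_A\to0$ as $A\to\infty$.

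Conversely, take $X=\min(X_n,\La-\omega)-\omega$. By Lemma~\ref{lem:conflict}(b,c) and (B2), each tie counted by $\mathcal N^-$ becomes a fork in $\mathcal T_A$ of gap at most $X_n$. Letting $\varepsilon\to0$ and $A\to\infty$ proves both claims.
\end{proof}

\subsection{The upper bound}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Call a vertex \emph{exceptional} if it takes part in a conflict with $\La-\omega<\Delta\le\La+\omega$. By Lemma~\ref{lem:forks}, there are $o_\PP(d_n)$ such vertices. Any other vertex, while active, has $S_v\le3N$ outside a set of times of measure $n^{-0.8}$. A live edge between two of them therefore has $\tau_e(1/2)\ge1/20$. By (A4), one side has only $O(\La)$ active vertices at time $1/2$ that are not exceptional. By Lemma~\ref{lem:forks}, the forks of each type formed by time $1/2$ number $(1+o_\PP(1))d_n$. The two sides are thus balanced up to $o_\PP(d_n)$, and
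\begin{equation}\label{eq:few}
K(1)\le K(1/2)=o_\PP(d_n).
\end{equation}
Counting states, we find that $n-d_n+o_\PP(d_n)$ pairs and forks are formed by time $1/2$.

Consider such a pair $e=vw$, closed at time $m$, with no exceptional vertex. Then $S_v-V_e$ and $S_w-V_e$ are at most $3N$. By~\eqref{eq:key}, $\rho_w(1)-\rho_w(m)\le2\La/N$, so $S_w(1)\ge N^2/(4\La)$. The same holds for $v$, and hence $q_e(1)\ge1-C\La/N$. For a fork, the Cauchy--Schwarz inequality and Lemma~\ref{lem:det} give, at time $1$,
\[
q_e+q_{e'}\ge\frac{(V_e+V_{e'})^2}{S_b(S_u+S_{u'})}\ge1-\frac CN .
\]
Summing these contributions gives $H(1)\ge n-d_n-o_\PP(d_n)$.
\end{proof}

\subsection{The lower bound}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Fix $A$ and write $\mathcal T=\mathcal T_A$. Let $Z$ be the set of vertices active at time $1$. Both sets are $\mathcal G_1^{\ell_1}$-measurable. By~\eqref{eq:few} and (B4), we may assume that $|Z|\le\La^3$ and $|\mathcal T|\le\La^6$.

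The \emph{external} edges of a fork are the edges at its vertices other than its own two. A fork in $\mathcal T$ \emph{breaks} at the first time that an external edge leading to $Z$ reaches $N$, or any other external edge reaches $\ell_1$. We show that, with high probability, at most $3|Z|$ forks ever break.

\emph{Step 1: unbroken forks.} Let $v$ be a vertex of a fork in $\mathcal T$. We claim that, from time $1$ until the fork breaks,
\begin{equation}\label{eq:late}
\nu_v(t)\asymp\nu_v(1)/t,\qquad\tau_{vw}(t)-\tau_{vw}(1)\le\gamma\quad\text{for all }w\notin Z .
\end{equation}
As long as the second bound holds at all three vertices, these clocks are below $t(A+1)+2\gamma\le t_0$. By (A2), the external edges at each vertex then have total weight at most $2N+|Z|N\le2\La^3N$. At time $1$, both edges of the fork have weight at least $cN\ee^\omega/\La$, by Lemma~\ref{lem:det}(c). So the integral in~\eqref{eq:key}, taken from time $1$ with $w=b$, is $o(1)$ for both edges. With $\Xi=N(\rho_b(t)-\rho_b(1))$, we get $S_v(t)=(1+o(1))S_v(1)\ee^\Xi$ at all three vertices. Since $d\Xi/dt=N^2/S_b$ and $S_b(1)\asymp N^2$, we have $\ee^\Xi\asymp t$. This is the first bound, and $1/(2N)\le\nu_v(1)\le C\La\ee^{-\omega}$.

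Suppose now that a vertex $w$ has an edge $g=ww'$ with $V_g(s)\ge N/\La$ at some time $s\ge1$. By (A3), $\nu_{w'}(t)\ge1/(2Nt)$. Hence
\begin{equation}\label{eq:frozen}
\tau_{vw}(t)-\tau_{vw}(s)\le C\La\ee^{-\omega}\int_s^t\frac{\nu_w(t')}{t'}\,dt'\le C\La\ee^{-\omega}NJ_g(s)\le C\La^2\ee^{-\omega}<\gamma .
\end{equation}
Every $w\notin Z$ has such an edge at time $1$. By continuity, the second bound in~\eqref{eq:late} never fails, and the claim follows.

\emph{Step 2: two unlikely events.} Apply Lemma~\ref{lem:one} with $\sigma=1$, $\delta=\gamma$ and $\theta=t(A+2)$, so that $\bar F(\theta)=O(1/n)$. The probability that some external edge of a fork in $\mathcal T$ reaches $\ell_1$ within clock time $\gamma$ after time $1$ is $O(\La^8\gamma)=o(1)$. By~\eqref{eq:late}, forks can then break only through edges leading to $Z$.

For $z\in Z$, let $\sigma_z$ be the first time $t\ge1$ at which $z$ has an edge of weight at least $N$. Consider the stopping times $\sigma_z$ and $r_{zv}(\ell_1)$, where $v$ ranges over the vertices of the forks in $\mathcal T$. Apply Lemma~\ref{lem:one} at each of them, with $\theta=\infty$. With probability $1-O(\La^{17}\gamma)$, for every $z\in Z$, no edge from $z$ to a fork in $\mathcal T$ reaches $\ell_1$ strictly after one of these times and within clock time $\gamma$ of it.

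\emph{Step 3: each $z$ breaks at most three forks.} Suppose that $f=zv$ breaks the fork containing $v$. This happens no earlier than $\sigma_z$. By~\eqref{eq:frozen}, the clock of $f$ advances by less than $\gamma$ between $\sigma_z$ and the break. Step 2 then gives $r_f(\ell_1)\le\sigma_z$.

Let $f'=zv'$ be another such edge, and suppose that $r=r_f(\ell_1)<r'=r_{f'}(\ell_1)$. Both forks are unbroken on $[r,r')$. By Step 2 and~\eqref{eq:late},
\[
\gamma<\tau_{f'}(r')-\tau_{f'}(r)\le C\,\frac{\nu_{v'}(1)}{\nu_v(1)}\,J_f(r)\le\frac C{\ell_1}\,\frac{\nu_{v'}(1)}{\nu_v(1)} .
\]
Thus $\nu_{v'}(1)\ge n^{0.4}\nu_v(1)$. These speeds lie in $[1/(2N),1]$, so $z$ has at most three such edges.

\emph{Conclusion.} Consider a fork in $\mathcal T$ that never breaks, with states $u,u'$ and signal $b$. By Step 1, the external edges carry an $o(1)$ fraction of $S_u$ and of $S_{u'}$, uniformly over $t\ge1$. Hence $h_u+h_{u'}\le h_b+o(1)\le1+o(1)$. Every other state has $h_v\le1$, so
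\[
\inf_{t\ge1}\,(n-H(t))\ge(1-o(1))\big(|\mathcal T_A|-3|Z|\big).
\]
Lemma~\ref{lem:forks} and~\eqref{eq:few} complete the proof.
\end{proof}

\appendix
\section{Auxiliary estimates}\label{app}

\begin{proof}[The submartingale property]
We recall the computation of~\cite{HST}, which is valid for all positive weights. A jump of $e=uv$ changes $H$ by
\[
\frac{2V_e+1+q_e}{(S_u+1)(S_v+1)}-\frac{h_u}{S_u+1}-\frac{h_v}{S_v+1}.
\]
By Jensen's inequality, $h_u^2\le\sum_vq_{uv}V_{uv}/S_v$. Multiplying the display by $q_e/n$ and summing over $e$, we find that the expected change in one round is at least
\[
\frac1n\sum_{e=uv}\frac{q_e(1-V_e/S_u)(1-V_e/S_v)}{(S_u+1)(S_v+1)}\ge0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:F}]
As $s\to\infty$,
\[
-\log\E\,\ee^{-sT_e}=\sum_{k\ge0}\log\Big(1+\frac s{(a+k)^2}\Big)\sim\sqrt s\int_0^\infty\log(1+x^{-2})\,dx=\pi\sqrt s .
\]
De Bruijn's Tauberian theorem~\cite[Theorem 4.12.9]{BGT} states that, for a positive random variable $T$, the relation $-\log\E\,\ee^{-sT}\sim2\sqrt{cs}$ is equivalent to $-\log\PP(T\le t)\sim c/t$ as $t\downarrow0$. Thus $-\log F(t)\sim\pi^2/(4t)$, which gives the claims on $t_*$, $t_0$ and $F(t_*/2)$.

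Convolutions of exponential densities are log-concave. Hence each $\log F_y$ is concave, so is the limit $\log F$, and the hazard rate $\varphi_y/(1-F_y)$ is nondecreasing. Concavity allows us to differentiate the asymptotics of $\log F$, which proves (a).

The time that $Y_e$ spends at levels at least $y\ge\ell_0$ exceeds $2/\ell_0$ with negligible probability, by the proof of (A1) below. It is independent of the hitting time of $y$. Therefore $F(s)\le F_y(s)\le(1+\negl)F(s+2/\ell_0)$, and $\log F_y=\log F+O(n^{-0.009})$ on $[t_*/4,5/2]$. Comparing difference quotients with step $\La^{-3}$ gives, on $[t_*/2,2]$,
\[
(\log F)'(s+\La^{-3})-o(1)\le\frac{\varphi_y(s)}{F_y(s)}\le(\log F)'(s-\La^{-3})+o(1).
\]
With (a), this proves (c). It also proves (b) for $t\le1$, since $1-F_y(2)\ge\ee^{-2a^2}$ and the hazard rate is nondecreasing. For $t\ge1$, (b) holds because the hazard rate is at most $a^2$, the rate of the first holding time.
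\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:typical}]
(A1) Write the holding time at level $z$ as $E(z)/z^2$. By Bernstein's inequality, $\sum_{z\ge y}E(z)/z^2$ differs from $1/y$ by more than $y^{-1.4}/2$ with probability at most $2\exp(-cy^{0.2})$. By its maximal version, the partial sums of $\sum_{z\ge\ell_0}(E(z)-1)/z$ stay below $\ell_0^{-0.3}/10$ in absolute value, except with probability $2\exp(-c\ell_0^{0.4})$. Take a union bound over the levels $y\ge\ell_0$ and the edges.

(A2) We have $\PP(Y_e(s)\ge a+k)\le p_k:=s^k\prod_{j<k}(a+j)^2/k!$. Here $p_1=a^2s$ and $p_2=O(\La^{-2})$, and $p_{k+1}\le p_k/2$ for $k\le c\La$. So for $c\La<k\le\La^3$, the probability is at most $n^{-c'}$. For $k>\La^3$, Markov's inequality for the residual time bounds it by $2F(s+C\La^{-3})\le Cn^{-1/2}$. Summing over $k\le\ell_1+1$ gives
\[
\E[Y_e(s)\wedge\ell_1]\le a+a^2s+C\La^{-2}.
\]
Also, $\PP(Y_e(s)>a)\ge a^2s-C\La^{-2}$. By Bernstein's inequality, both sums in (A2) are within $n^{0.9}$ of their means outside a negligible event. Conclude by a union bound over $v$ and a grid of mesh $1/n$, using monotonicity in $s$.

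(A3) The weight $S_v$ jumps at rate $N^2h_v\le N^2$, and jumps at $v$ from weights below $\ell_0$ occur at rate at most $n\ell_0^2=n^{1.02}$. Both claims follow from domination by Poisson processes.

(A4) The claim is trivial if $F(s)\le1/n$. By monotonicity, it suffices to treat $F(s)=p=2^j/n<1$. Let $k=\lceil C\log(2+np)/p\rceil$, so that $k\ge\La$. If $k\le n$, the probability that some $k$ states and $k$ signals span no edge with $T_e\le s$ is at most $(\ee n/k)^{2k}\ee^{-pk^2}\le\ee^{-k}\le1/n$. Sum over the $O(\La)$ values of $j$.
\end{proof}

\end{document}
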